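\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\Pn}{P_{\mathrm{near}}}
\newcommand{\Pf}{P_{\mathrm{far}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vc}{vc}

\title{Reducing Nearest Neighbor Training Sets with Small Error\\ Takes Quasi-Polynomial Time}
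\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rohrer and Weber [CCCG'23] proved that it is \NP-hard, in every dimension $d\geq 2$, to find a smallest subset of a training set $P\subset\R^d$ with the same nearest-neighbor classification. They left open what happens if a small fraction of the queries may be misclassified. We show that this problem has quasi-polynomial complexity. For every fixed $d$ and $\eps>0$, and queries from any log-concave distribution or any fixed distribution with a density, we find in time $2^{(\log n)^{O(d)}}$ at most $k$ of the $n$ training points whose error is within $\eps$ of the best possible for $k$ points. No assumption is made on $P$. Conversely, for every $d\geq 4$ and a constant $\eps$, the Exponential Time Hypothesis implies that time $2^{(\log n)^{d-2-o(1)}}$ is necessary, even for two labels and uniform queries in a cube. The algorithm is based on a separator theorem for Voronoi diagrams that holds in every dimension and whose cost is measured in volume.
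\end{abstract}

\section{Introduction}
The \emph{nearest-neighbor rule}~\cite{cover} stores a set $P\subset \R^d$ of $n$ labelled points and answers a query with the label of the closest one. Its memory and its query time grow with $n$. Since the work of Hart~\cite{hart}, a standard remedy has been to keep only a small subset of $P$. This raises a basic optimization problem: which $k$ points should be kept?

Rohrer and Weber~\cite{rohrer}, prompted by a remark of Eppstein~\cite{eppstein}, studied the lossless version, in which no query in $\R^d$ may change its answer. For $P$ in general position they showed that every point contributing to the decision boundary has to stay. For degenerate $P$ one can sometimes do much better, but finding the optimum is \NP-hard. They concluded that on noisy data, further savings are possible only if some errors are tolerated, and they pointed out that their hardness proof does not cover this approximative problem.

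Tolerating errors can change the answer completely. If two classes are sampled densely on the two sides of a hyperplane, a lossless subset keeps all points along the interface, whereas two well-chosen points classify almost all queries in the same way. It is not clear how to find such savings in general. Adding a point to a subset can increase its error, and one point can affect queries arbitrarily far away. Moreover, already in $\R^3$ all Voronoi cells can be pairwise adjacent, so the separators that work in the plane do not exist.

In this paper we show that the approximative problem can nevertheless be solved in quasi-polynomial time in every fixed dimension. We also show that, under the Exponential Time Hypothesis, it cannot be solved in polynomial time from dimension four on.

\subsection{Definitions}
The dimension $d$ is fixed, and constants in asymptotic notation may depend on it, except in exponents written as $O(d)$ or $\Theta(d)$. As in~\cite{rohrer}, a \emph{labelled point set} $(m,P,c)$ consists of $n\geq 2$ points $P\subset\R^d$ and labels $c:P\to[m]$. A nonempty subset $Q\subseteq P$ induces the classification $f_Q$, where $f_Q(x)$ is the set of labels of the nearest neighbors of $x$ in $Q$.

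\begin{definition}
Let $\mu$ be a probability distribution on $\R^d$, the \emph{query distribution}. The \emph{error} of $Q$ is
\[ \err(Q)=\mu\{x \mid f_Q(x)\neq f_P(x)\}. \]
For $1\le k\le n$, we write $\opt_k$ for the least error of a subset of at most $k$ points.
\end{definition}

\begin{definition}
For $\Lambda\geq 1$ and $\delta\geq 0$, the distribution $\mu$ is \emph{$(\Lambda,\delta)$-smooth} if there is a convex body $K$ such that every measurable set $A$ satisfies
\[ \mu(A)\leq \Lambda\,\frac{\vol(A\cap K)}{\vol(K)}+\delta. \]
\end{definition}

The uniform distribution on a convex body is $(1,0)$-smooth. A distribution with a density is $(\Lambda,\delta)$-smooth for every $\delta>0$ and some $\Lambda=\Lambda(\mu,\delta)$. For a log-concave density, such as a Gaussian with any covariance, one can take $\Lambda=O(\log^d(2/\delta))=O(1/\delta)$ independently of $\mu$. Indeed, after an affine map such a density is bounded by $O(1)$ and has mass at most $\delta$ outside a ball of radius $O(\log(2/\delta))$~\cite{lovasz}.

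Our separators are described by the following trees. A \emph{range} is a halfspace, a ball, or the complement of a ball. Ranges may be open or closed, and a single point counts as a ball.

\begin{definition}
A \emph{$t$-tree} on $P$ is a rooted tree whose nodes are nonempty subsets of $P$. The root is $P$. Every inner node $R$ has at most $t$ children. These are pairwise disjoint, and each is the intersection of $R$ with at most $t$ ranges. Every leaf consists of one point.

The \emph{rivals} of a leaf $b$ are the points in the siblings of the nodes on the path from the root to $b$. The leaf $b$ \emph{certifies} a query $x$ if $x$ is strictly closer to $b$ than to every rival of $b$.
\end{definition}

The children of a node need not cover it. If $b$ certifies $x$, then $b$ is the nearest leaf to $x$, and this stays true however the other branches of the tree are continued.

\subsection{Results}
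Our main result is an approximation scheme. It respects the budget $k$ exactly.

\begin{restatable}{theorem}{scheme}\label{thm:scheme}
Let $d$ be fixed. Given a labelled point set in $\R^d$, numbers $k$, $\Lambda$ and $0<\eps<1$, and $O(k\eps^{-2}\log n)$ independent samples from a $(\Lambda,\delta)$-smooth distribution, one can compute in time
\[ n^{O\left((\Lambda\log(2k)/\eps)^{12d+15}\right)} \]
a set $Q\subseteq P$ with $|Q|\leq k$ such that $\err(Q)\leq\opt_k+\eps+\delta$ with probability at least $1-n^{-2}$. For the uniform distribution on a given rational polytope, the algorithm can be made deterministic.
\end{restatable}

Running times count arithmetic operations; on rational input the bit complexity is larger by a factor polynomial in the input length. Theorem~\ref{thm:scheme} lets us match the optimum that Rohrer and Weber showed to be \NP-hard to compute, at the price of an arbitrarily small error.

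\begin{corollary}\label{cor:lossless}
Let $k^*$ be the minimum size of a set $B\subseteq P$ with $f_B=f_P$. Given samples from a log-concave density, one can find in time $n^{O((\log(2k^*)/\eps)^{O(d)})}$ a set $Q\subseteq P$ that satisfies $|Q|\leq k^*$ and $\err(Q)\leq\eps$ with probability $1-O(1/n)$.
\end{corollary}

The geometric content of Theorem~\ref{thm:scheme} is that every Voronoi diagram can be taken apart by a shallow tree of simple cuts, once a small part of its volume is given up.

\begin{restatable}{theorem}{separation}\label{thm:separation}
Let $P\subset\R^d$ be finite, let $B\subseteq P$ with $1\le |B|\leq k$, let $K$ be a convex body, and let $0<\eps<1$. There is a $t$-tree on $P$ of depth at most $\lceil\log_2(2k)\rceil$, with
\[ t=O\big((\log(2k)/\eps)^{6d+7}\big) \]
and with all leaves in $B$, that has the following property. Every $x\in K$ outside a set of volume $\eps\vol(K)$ has a unique nearest neighbor in $B$, and this neighbor is a leaf that certifies $x$.
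\end{restatable}

Finally, the form of the running time cannot be improved. The Exponential Time Hypothesis (ETH) states that, for some $\lambda>0$, 3SAT with $N$ variables cannot be decided in time $O(2^{\lambda N})$.

\begin{restatable}{theorem}{hardness}\label{thm:hardness}
Assume ETH. For every $d\geq4$ there is an $\eps_0>0$ such that, for every $\delta>0$, no deterministic algorithm with running time $2^{O((\log n)^{d-2-\delta})}$ finds a set $Q\subseteq P$ with $|Q|\leq k$ and $\err(Q)\leq\opt_k+\eps_0$. This holds for two labels, for the uniform distribution on $[0,1]^d$, and for coordinates with $(\log n)^{O(1)}$ bits. It holds even if the algorithm may return $n^{\eps_0}k$ points.
\end{restatable}

\subsection{Discussion}
Consider uniform queries in a cube and a sufficiently small constant $\eps$. By Theorem~\ref{thm:scheme}, approximative training set reduction is not \NP-hard in any fixed dimension, unless all of \NP{} can be solved in quasi-polynomial time. For $d\geq4$, Theorems~\ref{thm:scheme} and~\ref{thm:hardness} determine its complexity under ETH as
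\[ 2^{(\log n)^{\Theta(d)}}. \]
In contrast to the lossless problem, the difficulty does not come from degeneracy. Errors depend continuously on $P$, so the gap in our hard instances survives every sufficiently small perturbation.

The proof of Theorem~\ref{thm:scheme} does not use that the answers to be reproduced come from $f_P$. It applies to any distribution of labelled examples with a smooth marginal, with arbitrary label noise. It therefore also selects, from any pool of candidates, $k$ prototypes whose true classification risk is within $\eps+\delta$ of the best possible. The algorithm needs to know neither the density nor the body $K$.

Our exponents are large, and the algorithm is not meant for practical use. We leave open whether there is a polynomial-time scheme for $d=2$ and $d=3$. Our hard instances contain training points far outside the query cube, and we do not know whether this can be avoided.

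\subsection{Related Work}
The points that contribute to the decision boundary can be found by output-sensitive algorithms~\cite{clarkson,eppstein,flores}. Most work on lossy reduction concerns \emph{consistent subsets}~\cite{hart}, which must classify the points of $P$ itself correctly. Finding a smallest one is \NP-hard in the plane~\cite{wilfong,khodamoradi}. Gottlieb, Kontorovich and Nisnevitch~\cite{gottlieb} give upper and lower bounds for approximating it in terms of the margin and the doubling dimension. Flores-Velazco and Mount~\cite{floresmount} construct subsets that give every query the label of an approximate nearest neighbor. Bien and Tibshirani~\cite{bien} select prototypes by approximately solving a set cover problem that stands in for the nearest-neighbor error. Kerem and Weiss~\cite{kerem} analyze error and compression rates of prototype rules. For $d\geq3$ we know of no earlier method that gives the guarantee of Theorem~\ref{thm:scheme} substantially faster than trying all $k$-subsets.

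In the plane, Voronoi diagrams have small cycle separators. Marx and Pilipczuk~\cite{marx} turned this into a general method for $n^{O(\sqrt k)}$-time algorithms, and Biniaz et al.~\cite{biniaz} obtained this bound for consistent subsets. In higher dimensions, the result closest to Theorem~\ref{thm:separation} is due to Bhattiprolu and Har-Peled~\cite{bhattiprolu}. They separate the Voronoi diagram of $k$ points by inserting $O(k^{1-1/d})$ new points. The new cells may take over most of the query volume, so this does not preserve a classifier. We insert no points, and we bound the volume that is lost.

\subsection{Proof Techniques}
The algorithm searches for the best $t$-tree. Different branches can be optimized independently, because certification only depends on the path to a leaf and the siblings along it. Recursively guessing cheap separators of polylogarithmic complexity is the approach of Adamaszek and Wiese~\cite{adamaszek} to planar packing problems.

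To prove Theorem~\ref{thm:separation}, we sample random queries and take around each the largest open ball that avoids $B$. We then group the points of $P$ by the power diagram of these balls. This resembles random metric partitions~\cite{calinescu}, but it adapts to Voronoi cells of any shape. The main step shows that few queries are contested by two groups. It reduces to the convexity of a function along one line. We also need a covering lemma for sections of a convex function. This is a variant of the economic cap covering of B\'ar\'any and Larman~\cite{barany} and of the engulfing property in Monge--Amp\`ere theory~\cite{gutierrez}, and we include its short proof. All scales are measured by volume, so only $O(\log k)$ of them matter, whatever the spread of $P$.

For Theorem~\ref{thm:hardness}, we embed a vertex cover instance in a grid, using the wiring theorem of de Berg et al.~\cite{deberg}. Grid embeddings of vertex cover have also been used for lower bounds on approximate clustering~\cite{cohenaddad}. In our case the embedding affects only a vanishing fraction of the volume. We amplify this fraction by nesting the construction inside itself, in the spirit of self-improving reductions~\cite{karger}. Fine stripes then encode the construction with two labels.

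\subsection{Paper Overview}
Section~\ref{sec:scheme} derives Theorem~\ref{thm:scheme} and Corollary~\ref{cor:lossless} from Theorem~\ref{thm:separation}, which is proved in Section~\ref{sec:separation}. Section~\ref{sec:hardness} contains the proof of Theorem~\ref{thm:hardness}.

Throughout, for a point $p$ in any dimension we use the affine function
\[ \ell_p(x)=2\langle p,x\rangle-|p|^2=|x|^2-|x-p|^2. \]
The nearest neighbors of $x$ are the points $p$ that maximize $\ell_p(x)$.

%%%%%

\section{The Approximation Scheme}\label{sec:scheme}
This section assumes Theorem~\ref{thm:separation} and proves the following.
\scheme*

\begin{proof}
An \emph{example} is a pair $(x,Y)$, where $x$ is drawn from $\mu$ and $Y=f_P(x)$. The \emph{score} of a leaf $b$ of a $t$-tree is the probability that $b$ certifies $x$ and $Y=\{c(b)\}$. The score of the tree is the sum over its leaves. Let $Q$ be the set of leaves. Each leaf is a rival of every other leaf. Hence a leaf that certifies $x$ is the unique nearest neighbor of $x$ in $Q$, and
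\begin{equation}\label{eq:score}
\text{score}\leq 1-\err(Q).
\end{equation}
The same holds for the empirical score and error on a sample.

Let $B$ attain $\opt_k$, and let $K$ witness smoothness. Apply Theorem~\ref{thm:separation} with $\eps/(2\Lambda)$ in place of $\eps$. We obtain a $t$-tree $T^*$ of depth at most $J=\lceil\log_2(2k)\rceil$, where $t=O((\Lambda\log(2k)/\eps)^{6d+7})$. With probability at least $1-\eps/2-\delta$, a query is certified by its unique nearest neighbor in $B$. So $T^*$ has score at least $1-\opt_k-\eps/2-\delta$.

The algorithm computes a $t$-tree of maximum empirical score among those of depth at most $J$ with at most $k$ leaves. It returns the set $Q$ of leaves. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$ the empirical score of $T^*$ and the empirical errors of all subsets of size at most $k$ are within $\eps/4$ of their true values. By the empirical form of \eqref{eq:score}, we then have $\err(Q)\leq\opt_k+\eps+\delta$.

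It remains to find the best tree. Let $F(R,X,j,\kappa)$ be the best empirical score of a $t$-tree on $R$ of depth at most $j$ with at most $\kappa$ leaves, when the points of $X$ are additional rivals of every leaf. It is $-\infty$ if there is no such tree. We want $F(P,\emptyset,J,k)$. If $|R|=1$, one option is to make $R$ a leaf. If $j\geq1$, the other options are to choose children $R_1,\ldots,R_h$ and positive budgets with $\kappa_1+\dots+\kappa_h\leq\kappa$. Such a choice has value
\[ \sum_{i=1}^h F\Big(R_i,\ X\cup\bigcup_{i'\neq i}R_{i'},\ j-1,\ \kappa_i\Big). \]
Under the lifting $p\mapsto(p,|p|^2)$, ranges become halfspaces in $\R^{d+1}$. They therefore cut out $n^{O(1)}$ subsets of $P$, which can be listed in polynomial time. Each call thus has $n^{O(t^2)}$ options, and the recursion takes time $n^{O(t^2J)}$, as claimed.

If $\mu$ is uniform on a given rational polytope, the true score of a leaf is determined by the volumes of at most $n$ polytopes. In fixed dimension these can be computed exactly in polynomial time, and no sample is needed.
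\end{proof}

Apart from its last paragraph, the proof never uses how $Y$ is generated. This gives the extension to arbitrary labelled examples mentioned in the introduction.

\begin{proof}[Proof of Corollary~\ref{cor:lossless}]
The distribution is $(O(1/\eps),\eps/4)$-smooth. For $k=1,2,\ldots$, run the algorithm with accuracy $\eps/4$. Estimate the error of its output to within $\eps/4$ from $O(\eps^{-2}\log n)$ fresh samples, and stop when the estimate is at most $3\eps/4$. With probability $1-O(1/n)$ all runs and estimates succeed. The accepted set then has error at most $\eps$. Since $\opt_{k^*}=0$, we stop at some $k\leq k^*$.
\end{proof}

%%%%%

\section{Separating a Voronoi Diagram}\label{sec:separation}
The goal of this section is the separator theorem.
\separation*

We scale volume so that $\vol(K)=1$, and we consider the convex function $\varphi=\max_{b\in B}\ell_b$. The \emph{reach} of a point $p\in P$ is the convex set
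\[ C_p=\{x\in K\mid \ell_p(x)\geq\varphi(x)\}=\{x\in K\mid |x-p|\leq\dist(x,B)\}. \]
For $b\in B$, this is the Voronoi cell of $b$ within $K$. These cells have disjoint interiors. For other points, it is the set of queries that $p$ could take away from $B$.

We use the following form of the $\eps$-net theorem.

\begin{lemma}[\cite{haussler,blumer}]\label{lem:net}
Let $V\subseteq K$ have positive volume and let $0<\alpha,\beta\leq1/2$. With probability at least $1-\beta$, a sample of $O(\alpha^{-1}\log(1/(\alpha\beta)))$ independent uniform points of $V$ meets every convex subset of $V$ of volume at least $\alpha\vol(V)$.
\end{lemma}

The cited results give this for open ellipsoids, which have bounded VC-dimension. It extends to convex sets because, by John's theorem, each contains an open ellipsoid with at least a $d^{-d}$ fraction of its volume.

\subsection{Sections}
For $z\in\conv(P)$, let $\psi_z(x)=\varphi(x)-2\langle z,x\rangle$. The \emph{section} of \emph{slope} $z$ and \emph{height} $h\geq0$ is the convex set
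\[ \{x\in K\mid \psi_z(x)\leq \min\nolimits_K\psi_z+h\}. \]
A nonempty reach $C_p$ is a section of slope $p$. For $0<v<1$, a \emph{$v$-section} is a section of volume exactly $v$. The heights of all $v$-sections are bounded, since $K$ and $\conv(P)$ are compact.

Level sets of a convex function above its minimum have volume zero, so the volume of a section is continuous in $h\geq 0$. Hence a section of volume at most $v$ lies in a unique $v$-section of the same slope. For a nonempty reach $C_p$ of volume at most $v$, we denote this $v$-section by $C_p^v$. Multiplying the height by $\lambda\geq1$ multiplies the volume by at most $\lambda^d$, as one sees by shrinking towards a minimizer of $\psi_z$.

For $0<\alpha\le1$, a point $x$ is \emph{$\alpha$-deep} in a convex body $C$ if $x+\alpha(C-C)\subseteq C$. If the centroid of $C$ is the origin, then $-C\subseteq dC$~\cite{schneider}, and so $C-C\subseteq(d+1)C$. For $\alpha\le 1/(d+1)$, all points of $(1-(d+1)\alpha)C$ are therefore $\alpha$-deep. In particular, only an $O(\alpha)$ fraction of $C$ is not $\alpha$-deep.

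\begin{lemma}\label{lem:engulf}
Let $C,C'$ be $v$-sections of heights $h\leq2h'$. If some $x\in C'$ is $\alpha$-deep in $C$, then $C$ lies in the section with the slope of $C'$ and height $6h'/\alpha$. This section has volume at most $(6/\alpha)^dv$.
\end{lemma}
\begin{proof}
Write $C=\{\psi\leq h\}$ and $C'=\{\psi'\leq h'\}$, where $\psi$ and $\psi'$ have minimum $0$ on $K$. The function $a=\psi'-\psi$ is affine. Let $y\in C$. Then $y^*=x+\alpha(x-y)$ lies in $C$. We have $a(x)\leq h'$ and $a(y^*)\geq-h$, and thus
\[ \psi'(y)=\psi(y)+a(x)+\frac{a(x)-a(y^*)}{\alpha}\leq h+h'+\frac{h+h'}{\alpha}\leq\frac{6h'}{\alpha}. \qedhere \]
\end{proof}

\begin{lemma}\label{lem:cover}
Let $0<v<1$.
\begin{enumerate}[label=(\roman*)]
\item For every $y$, all $v$-sections in which $y$ is $\alpha$-deep lie in one convex set of volume $O(v/\alpha^d)$.
\item There is a family $\mathcal W_v$ of $O(1/v)$ convex subsets of $K$, each of volume $O(v)$, such that every $v$-section lies in a member of $\mathcal W_v$.
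\end{enumerate}
\end{lemma}
\begin{proof}
For (i), choose among these sections one whose height is at least half the supremum, and use it as $C'$ in Lemma~\ref{lem:engulf}.

For (ii), put $\alpha=1/(2d+2)$ and start with the empty family. Consider the $v$-sections that do not yet lie in a member. As long as there are any, choose one, $C'$, whose height is at least half the supremum of their heights. Add its enlargement from Lemma~\ref{lem:engulf} to the family. By that lemma, no section chosen later has an $\alpha$-deep point in $C'$. So the sets of $\alpha$-deep points of the chosen sections are pairwise disjoint. Each has volume at least $2^{-d}v$, and the process stops after at most $2^d/v$ steps.
\end{proof}

Let $N_v(x)$ be the number of members of $\mathcal W_v$ that contain $x$, and let $V_v(x)$ be their union. Every section of volume at most $v$ that contains $x$ lies in $V_v(x)$. Lemma~\ref{lem:cover}(ii) gives
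\begin{equation}\label{eq:average}
\int_K N_v(x)\,dx=O(1)\qquad\text{and}\qquad \vol(V_v(x))=O(vN_v(x)).
\end{equation}

\subsection{One Scale}
Let $\eta>0$ be smaller than a suitable constant, let $2^{-1/\eta}\leq v\leq1/2$, and put $u=\eta^{3d+4}v$. A point $p\in P$ is \emph{light} if its reach is nonempty and has volume at most $u$.

Let $S$ be a sequence of $s=\Theta(1/(\eta v))$ independent uniform points of $K$. They are distinct with probability one. We call $S$ \emph{good} if it meets every convex subset of $K$ of volume at least $v$. By Lemma~\ref{lem:net}, for a large enough constant in $s$, this has probability at least $1-\eta$.

The \emph{anchor} of $p\in P$ is the first point of $S$ that minimizes $\psi_p$ over $S$. A comparison $\psi_p(y)\leq\psi_p(y')$ is a linear inequality in $p$. If $S$ is good, then a $v$-section of slope $z$ contains a point of $S$, and hence it contains all minimizers of $\psi_z$ over $S$. In particular, the anchor of a light point $p$ lies in $C_p^v$.

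A query is \emph{contested} if it lies in the reaches of two light points with different anchors. The next lemma is the heart of the proof. Its bound does not depend on the number of points in $P$.

\begin{lemma}\label{lem:contested}
The expected volume of the contested queries is $O(\eta)$.
\end{lemma}
\begin{proof}
Samples that are not good contribute at most $\eta$. Suppose that $S$ is good and that $x\in C_p\cap C_{p'}$ for light points $p,p'$ with different anchors. Move $z=(1-\lambda)p+\lambda p'$ from $p$ to $p'$. If the minimizer of $\psi_z$ over $S$ were always unique, it would never change. So for some $\lambda\in[0,1]$ there are two distinct minimizers $y,y'\in S$. For this $\lambda$, let
\[ \ell=(1-\lambda)\ell_p+\lambda\ell_{p'}\qquad\text{and}\qquad C=\{x'\in K\mid\ell(x')\geq\varphi(x')\}. \]
Then $C$ is a section of slope $z$ with $x\in C\subseteq C_p\cup C_{p'}$. Its volume is at most $2u\leq v$. The $v$-section of slope $z$ contains $x$, $y$ and $y'$, so these three points lie in a common $W\in\mathcal W_v$. Put $e=y'-y$ and $\tau=\eta^3$. We bound the expected volume of the queries $x$ in each of two cases.

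\emph{Case 1: one of the points $x\pm\tau e$ lies in $C$.} After exchanging $y$ and $y'$ if necessary,
\[ y\in V_v(x)\qquad\text{and}\qquad x+\tau(y'-y)\in V_{2u}(x). \]
The sets $V_v(x)$ and $V_{2u}(x)$ do not depend on $S$. For fixed $x$, the probability that $S$ contains such a pair is at most
\[ s^2\,\vol(V_v(x))\,\tau^{-d}\,\vol(V_{2u}(x)). \]
By \eqref{eq:average}, the queries with $N_v(x)>1/\eta$ have volume $O(\eta)$. Integrating over the other queries, and using \eqref{eq:average} for both $v$ and $2u$, gives
\[ O\big(s^2\cdot(v/\eta)\cdot\tau^{-d}\cdot u\big)=O\big(\eta^{-3d-3}u/v\big)=O(\eta). \]

\emph{Case 2: neither point lies in $C$.} Let $I$ be the chord of $K$ through $x$ in direction $e$. Each of $x\pm\tau e$ either lies outside $K$ or has a larger value of $\psi_z$ than $x$. By convexity, all minimizers of $\psi_z$ on $I$ are within distance $\tau|e|$ of $x$.

The equation $\psi_z(y)=\psi_z(y')$ says that $2\langle z,e\rangle=\varphi(y')-\varphi(y)$. Thus, on any line in direction $e$, the pair $(y,y')$ determines $\psi_z$ up to an additive constant. The minimizers on $I$ therefore depend only on $y$, $y'$ and $I$, and not on $p$, $p'$ or $\lambda$. For a fixed triple $(W,y,y')$, it follows that the queries in Case~2 meet every line in direction $e$ within a segment of length $2\tau|e|$.

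The convex set $W$ contains a segment of length $|e|$ in direction $e$. Its chord length in this direction is a concave function on the projection of $W$, so the average chord length is at least $|e|/d$. The queries belonging to the triple thus have volume at most $2d\tau\vol(W)=O(\tau v)$. The expected number of triples with $y,y'\in S\cap W$ is $O(v^{-1}(sv)^2)$. Altogether, Case~2 contributes $O(\tau(sv)^2)=O(\eta)$.
\end{proof}

To continue the recursion, the points with a common anchor must affect only a small region. Call $y\in K$ \emph{crowded} if $N_v(y)>\eta^{-2d-2}$.

\begin{lemma}\label{lem:crowded}
The cells $C_b$ of the light points $b\in B$ with a crowded anchor have expected total volume $O(\eta)$.
\end{lemma}
\begin{proof}
The set $Y$ of crowded points has volume $O(\eta^{2d+2})$ by \eqref{eq:average}. If $S$ is good and $b$ has a crowded anchor, then $S$ meets $C_b^v\cap Y$. The expectation is therefore at most
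\[ \eta+s\sum_{b\in B\text{ light}}\vol(C_b)\vol(C_b^v\cap Y). \]
The points that are not $\eta^2$-deep in $C_b^v$ contribute $O(s\eta^2v)=O(\eta)$. For fixed $y\in Y$, consider the light points $b\in B$ for which $y$ is $\eta^2$-deep in $C_b^v$. Their cells have disjoint interiors, and by Lemma~\ref{lem:cover}(i) they lie in a set of volume $O(\eta^{-2d}v)$. So the deep points contribute $O(s\vol(Y)\eta^{-2d}v)=O(\eta)$.
\end{proof}

\subsection{Building the Tree}
\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Let $J=\lceil\log_2(2k)\rceil$, and let $\eta$ be a sufficiently small constant multiple of $\eps/J$. For $j=1,\ldots,J$, put
\[ v_j=2^{-j},\qquad u_j=\eta^{3d+4}v_j,\qquad w_j=\tfrac12\eta^du_j. \]
Draw independent samples $S_1,\ldots,S_J$ for the scales $v_1,\ldots,v_J$. We speak of $j$-light points, $j$-anchors and $j$-contested queries. Call $y\in S_j$ \emph{overloaded} if it is crowded at scale $v_j$, or if $j<J$ and $V_{v_j}(y)$ contains more than $\eta^{-2d-4}$ points of $S_{j+1}$.

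\emph{Fixing the samples.} Given $S_j$, the set $V_{v_j}(y)$ of an uncrowded $y\in S_j$ contains $O(\eta^{-2d-3})$ points of $S_{j+1}$ in expectation. By Markov's inequality, $y$ is overloaded with probability $O(\eta)$. Call $x\in K$ \emph{regular} if
\begin{enumerate}[label=(\roman*)]
\item $x$ has a unique nearest neighbor $b\in B$, $\vol(C_b)>u_J$, and $x$ is $\eta$-deep in $C_b$;
\item $x$ is not $j$-contested for any $j$; and
\item whenever $b$ is $j$-light, its $j$-anchor is not overloaded.
\end{enumerate}
Condition (i) fails on a set of volume at most $ku_J+O(\eta)=O(\eta)$. By Lemmas~\ref{lem:contested} and~\ref{lem:crowded} and the bound just shown, (ii) and (iii) fail on a set of expected volume $O(J\eta)$. The probability that some sample is not good is at most $J\eta$. We can therefore fix samples that are all good and for which the regular queries have volume at least $1-\eps$.

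\emph{The invariant.} We build the tree from the root down. Each node $R$ of depth $j-1$ that is still to be split comes with a set $V\subseteq K$ such that
\begin{enumerate}[label=(\alph*)]
\item $\vol(V)=O(\eta^{-2d-2}v_j)$, and $V$ contains at most $\eta^{-2d-4}$ points of $S_j$;
\item $C_p\subseteq V$ for all $p\in R$, and $C_p^{v_j}\subseteq V$ for all $j$-light $p\in R$.
\end{enumerate}
For the root we take $V=K$. Here (a) holds because $|S_1|=O(1/\eta)$.

\emph{Splitting a node.} We split $R$ in three steps.

First, by Lemma~\ref{lem:net} there is a set $A\subseteq V$ of $O(\eta^{-6d-7})$ points that meets every convex subset of $V$ of volume at least $w_j$. Here we use $\vol(V)/w_j=O(\eta^{-6d-6})$. Discard every $p\in R$ with $|p-a|<\dist(a,B)$ for some $a\in A$. No point of $B$ is discarded. For $p\notin B$, the convex set $\{x\in K\mid\ell_p(x)>\varphi(x)\}$ differs from $C_p$ only within finitely many bisectors. Hence
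\begin{equation}\label{eq:pruned}
\vol(C_p)<w_j\qquad\text{for every surviving } p\in R\setminus B.
\end{equation}

Second, make each $b\in R\cap B$ with $\vol(C_b)>u_j$ a leaf below $R$. By (b), there are at most $\vol(V)/u_j=O(\eta^{-5d-6})$ such points.

Third, group the remaining points $p$ by the first minimizer of $\psi_p$ over $S_j\cap V$. If $S_j\cap V$ is empty, discard them instead. A remaining point with nonempty reach is $j$-light. By (b) its $j$-anchor lies in $V$, so it is placed in the group of its $j$-anchor. If $j<J$, each nonempty group whose point $y\in S_j$ is not overloaded becomes a child of $R$, with the set $V_{v_j}(y)$. All other groups are discarded.

Such a child satisfies (a) because $y$ is not overloaded. If $p$ lies in the child and has nonempty reach, then $y\in C_p^{v_j}$, and so $C_p^{v_j}\subseteq V_{v_j}(y)$. As sections of equal slope are nested, this gives (b).

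Each group is cut out of $R$ by $|A|$ complements of balls, one complement of a point for each new leaf, and at most $\eta^{-2d-4}$ halfspaces. So the number of children and the number of ranges per child are $O(\eta^{-6d-7})$. At the end, we remove all groups that have none of the designated leaves below them. The result is a $t$-tree with the required parameters, provided that there is a leaf. This follows from the last part of the proof.

\emph{Regular queries are certified.} Let $x$ be regular, with nearest neighbor $b\in B$. Let $j^*\leq J$ be the first index with $\vol(C_b)>u_{j^*}$. For $j<j^*$, the point $b$ is $j$-light, and by (iii) its group is kept. Thus $b$ becomes a leaf at depth $j^*$.

Suppose that a rival $p$ of $b$ satisfies $|x-p|\leq|x-b|$, that is, $x\in C_p$. Then $p\notin B$ by (i). Let $j\leq j^*$ be the depth of the sibling that contains $p$. By \eqref{eq:pruned}, $\vol(C_p)<w_j$, so $p$ is $j$-light.

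If $j<j^*$, then $p$ and $b$ are $j$-light and lie in different groups. So $x$ is $j$-contested, contrary to (ii).

If $j=j^*$, consider the set $x+\eta(C_b-C_b)$. It lies in $C_b$ by (i), and it is symmetric about $x$. The halfspace $\{\ell_p\geq\ell_b\}$ contains $x$, and hence at least half of this set. Since $\varphi=\ell_b$ on $C_b$, that half lies in $C_p$. So $\vol(C_p)\geq\frac12\eta^d\vol(C_b)>w_j$, again a contradiction. Hence $b$ certifies $x$.
\end{proof}

%%%%%

\section{Quasi-Polynomial Hardness}\label{sec:hardness}
We turn to the lower bound.
\hardness*

Put $D=d-1\geq3$. We write $\vc(G)$ for the size of a minimum vertex cover of a graph $G$. We rely on two known results. The first combines the sparsification lemma~\cite{impagliazzo}, Dinur's PCP of quasi-linear size~\cite{dinur}, and the linear-size gap-preserving reductions to vertex cover in graphs of degree three~\cite{papadimitriou,alimonti}.

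\begin{lemma}[\cite{impagliazzo,dinur,papadimitriou,alimonti}]\label{lem:gap}
Assume ETH. There is a $\gamma>0$ such that for no $\delta>0$ can the following problem be solved in time $2^{O(N^{1-\delta})}$. Given an $N$-vertex graph $G$ of maximum degree three and an integer $\kappa\leq N$, distinguish $\vc(G)\leq\kappa$ from $\vc(G)\geq\kappa+\gamma N$.
\end{lemma}

\begin{lemma}[\cite{deberg}]\label{lem:wiring}
For fixed $D\geq3$, a subdivision of a given $N$-vertex graph of maximum degree three can be constructed in polynomial time inside the grid graph on $\{0,\ldots,q-1\}^D$, where $q=\Theta(N^{1/(D-1)})$.
\end{lemma}

The embedding in~\cite{deberg} is stated for minors. For maximum degree three, a minor yields a subdivision.

Fix $G$ and such an embedding. We use the parameters
\[ U=(8q)^D,\qquad r=U^5,\qquad L=\lfloor U/N\rfloor=\Theta(N^{1/(D-1)}),\qquad M=(Ur^D)^L. \]
Asymptotic notation refers to $N\to\infty$, and we ignore sets of volume zero. We first work with affine functions on $\R^D$, and turn them into labelled points of $\R^d$ afterwards.

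\subsection{The Basic Gadget}
The gadget is a set $\mathcal H$ of affine functions on $[0,8q]^D$. Each $h\in\mathcal H$ has a \emph{paying set} $A_h$, which is a union of unit boxes of the integer grid. For a nonempty $F\subseteq\mathcal H$, a point $x$ is \emph{paid} if $x\in A_h$ for the function $h\in F$ that is largest at $x$.

Each grid node $a$ has the center $o_a=8a+(4,\ldots,4)$ and the \emph{home box} $o_a+[0,1]^D$. It contributes two functions
\[ h_{a,\sigma}=\ell_{o_a}+16\sigma,\qquad \sigma\in\{0,1\}. \]
We think of $\sigma$ as the state of $a$. For adjacent nodes $a,a'$, a \emph{rule} $(a,\sigma)\to a'$ demands that $a'$ has state $1$ if $a$ has state $\sigma$. For each edge of $G$, embedded as a path $a_0,\ldots,a_l$, we introduce the rules $(a_0,0)\to a_1$ and $(a_i,1)\to a_{i+1}$ for $1\leq i<l$. Together they force an endpoint of the edge to have state $1$.

For a rule $(a,\sigma)\to a'$, put $e=a'-a$ and write points as $x=o_a+(4+y)e+x'$ with $x'$ orthogonal to $e$. The \emph{test box} of the rule is given by $\sigma-1<y<\sigma$ and $x'\in[0,1]^{D-1}$. Each grid edge carries at most one rule, and all home boxes and test boxes are pairwise disjoint.

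The function $h_{a,\sigma}$ pays everywhere except in the home boxes of the other nodes and in the test boxes of the rules $(a,\sigma)\to a'$. In addition, if $a$ is a vertex of $G$, then $h_{a,1}$ does not pay in the home box of $a$.

\begin{lemma}\label{lem:gadget}
Every nonempty $F\subseteq\mathcal H$ leaves volume at least $\vc(G)$ unpaid. For some $F^*\subseteq\mathcal H$, the unpaid set consists of exactly $\vc(G)$ unit boxes.
\end{lemma}
\begin{proof}
The state of $a$ is the largest $\sigma$ with $h_{a,\sigma}\in F$. If there is none, $a$ is \emph{missing}.

On the home box of $a$, the squared distance to any other center exceeds that to $o_a$ by at least $48$. On the test box of a rule $(a,\sigma)\to a'$, the same holds with $32$ for all centers other than $o_a$ and $o_{a'}$. Indeed, each differing coordinate orthogonal to $e$ adds at least $48$, the coordinate along $e$ subtracts at most $16$, and for the other centers on the line through $o_a$ and $o_{a'}$ the excess is at least $96$. States change a function by only $16$. So if $a$ is not missing, its home box is won by a function of $a$, and the test box by a function of $a$ or $a'$. Furthermore,
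\[ h_{a,\sigma}(x)-h_{a',\sigma'}(x)=16(\sigma-\sigma'-y). \]
It follows that if neither $a$ nor $a'$ is missing, the test box is entirely unpaid when the rule is violated, and entirely paid otherwise. A home box is unpaid precisely when its node is missing or is a vertex of $G$ with state $1$.

Take all vertices of $G$ that are missing or have state $1$. The path of an edge not covered by them contains a missing inner node or a violated rule. For each such edge, add one endpoint. We obtain a vertex cover with a separate unpaid box for each of its vertices.

Conversely, give state $1$ to the vertices of a minimum cover, and to the inner nodes of every path whose first vertex $a_0$ is not in the cover. Give state $0$ to all other nodes. All rules hold, so only the home boxes of the cover are unpaid.
\end{proof}

From now on we scale the gadget to $[0,1]^D$. The least unpaid volume is then $\vc(G)/U$. There are at most $U$ functions, and their coefficients are integers of size $U^{O(1)}$.

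\subsection{Nesting the Gadget}
Divide $[0,1]^D$ into \emph{blocks} of side $1/r$. Since $8q$ divides $r$, every box of the gadget is a union of blocks. For a block $b$, let $z(b)$ be its center, and let $T_b:\R^D\to\R^D$ be the positive homothety that maps $b$ onto $[0,1]^D$.

A \emph{word} is a sequence $\omega=(h_1,b_1,\ldots,h_L,b_L)$ of functions $h_i\in\mathcal H$ and blocks $b_i\subseteq A_{h_i}$. There are at most $M$ words. Given $\omega$ and $x\in[0,1]^D$, put $x_1=x$ and $x_{i+1}=T_{b_i}(x_i)$. The \emph{tile} of $\omega$ is the set of all $x$ with $x_i\in b_i$ for every $i$. It is a cell of the grid of side $r^{-L}$, and we call all cells of this grid tiles. The \emph{key} of $\omega$ at $x$ is
\[ \big(h_1(x_1),\ \ell_{z(b_1)}(x_1),\ \ldots,\ h_L(x_L),\ \ell_{z(b_L)}(x_L)\big). \]
Its entries are affine functions of $x$. The keys of two different words agree before the first position in which the words differ, and in that position they are different affine functions.

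In a nonempty set $\Omega$ of words, the \emph{winner} at $x$ is the word with the lexicographically largest key. By the last observation, the winner is unique almost everywhere, and each word wins on a convex set. Let $\val(\Omega)$ be the volume of the points that lie in the tile of their winner. Put
\[ \rho=e^{-\vc(G)/N}. \]

\begin{lemma}\label{lem:nest}
$\max_\Omega\val(\Omega)=\rho+o(1)$.
\end{lemma}
\begin{proof}
Let $\alpha=1-\vc(G)/U$. Since $\vc(G)\le N=o(U)$, we have $\alpha^L=\rho+o(1)$.

Let $\Omega^*$ consist of all words with functions from $F^*$. For a point $x$, define successively $b_i$ as the block containing $x_i$, and $h_i$ as the function of $F^*$ that is largest at $x_i$. Suppose that all $x_i$ are paid under $F^*$. Then this sequence is a word. It wins at $x$, because $\ell_{z(b)}(x_i)$ is largest for the block $b$ that contains $x_i$. The paid set of $F^*$ is a union of blocks of total volume $\alpha$, so $\val(\Omega^*)\geq\alpha^L$.

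For the upper bound, let $\beta_l$ be the maximum value for words with $l$ pairs, where $\beta_0=1$. Call a block \emph{mixed} if two different functions of $\mathcal H$ are equal somewhere in it. The blocks met by one hyperplane have total volume $O(1/r)$. So the mixed blocks have total volume $O(U^2/r)=O(U^{-3})$.

Let $F$ be the set of first letters of the words in $\Omega$. On an unmixed block $b$, a single $h\in F$ is largest. A point $x\in b$ can lie in the tile of its winner only if the winner starts with $(h,b)$. This requires $b\subseteq A_h$, and such blocks have total volume at most $\alpha$ by Lemma~\ref{lem:gadget}. Among the words that start with $(h,b)$, the winner is decided by the remaining letters at the point $T_b(x)$. So at most a $\beta_{l-1}$ fraction of $b$ counts. We get $\beta_l\leq\alpha\beta_{l-1}+O(U^{-3})$, and hence $\beta_L\leq\alpha^L+o(1)$.
\end{proof}

\subsection{The Training Set}
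We use the labels $+1$ and $-1$, and write queries as $(x,y)\in[0,1]^D\times[0,1]$. Number the tiles by $j=1,\ldots,r^{DL}$, and note that $r^{DL}\leq M$. Let
\[ u_j=(1,\ j/M^4,\ 0,\ldots,0)\qquad\text{and}\qquad s=M^{-2d-10}. \]
We paint each tile with thin stripes in its own direction, by defining
\[ g(x,y)=(-1)^{\lfloor\langle u_j,x\rangle/s\rfloor}\qquad\text{for $x$ in tile $j$}. \]
The training set is $P=\Pn\cup\Pf$. The near points make $f_P$ imitate $g$, and the far points represent the words.

\paragraph{Near points.} Let $\Pn=(s/M)\Z^d\cap[0,1]^d$, labelled by $g$, with ties between tiles broken arbitrarily.

\paragraph{Far points.} For each word $\omega$, with tile $j$, and each integer $0\leq i<2/s$, we create one point with label $(-1)^i$. The \emph{extended key} of $(\omega,i)$ is the key of $\omega$ followed by the entry $\ell_{i+1/2}(\langle u_j,x\rangle/s)$. This last entry is largest for $i=\lfloor\langle u_j,x\rangle/s\rfloor$. We set the budget to $k=|\Pf|\leq2M/s$.

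We place the far points so that distances imitate the lexicographic order. There is an integer $\Delta=M^{O(1)}$ such that all coefficients of all entries of extended keys are multiples of $1/\Delta$ of absolute value at most $\Delta$. Let $\theta=(k^2\Delta M)^{-2}$ and $Z=\theta^{-2L-3}$. For an extended key with entries $E_1,\ldots,E_{2L+1}$, write
\[ E(x)=\sum_{l=1}^{2L+1}\theta^lE_l(x)=2\langle a,x\rangle+\beta . \]
Its point is $p=\big(a,\ Z-(\beta+|a|^2)/(2Z)\big)$. Since $|a|,|\beta|\leq1$, on the unit cube we have
\begin{equation}\label{eq:far}
\ell_p(x,y)=E(x)+2Zy-Z^2+O(1/Z).
\end{equation}

Consider two different extended keys. Their first differing entries differ by at least $\sqrt\theta$ outside a set of volume $O(\Delta\sqrt\theta)$. Outside this set, the two sums $E$ are ordered like the keys. They differ by at least $\theta^{2L+1}(\sqrt\theta-O(\Delta\theta))\geq\theta^{2L+2}$, which exceeds the error term in \eqref{eq:far}. In particular, the far points are distinct. A union bound over all pairs shows that, outside a set of volume $O(k^2\Delta\sqrt\theta)=O(1/M)$, a far point is closer to the query than another one exactly if its extended key is lexicographically larger.

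All far points have distance more than $\sqrt d$ from the unit cube. A subset that contains a near point therefore classifies the cube by its near points alone. In particular, $f_P$ agrees with $g$ except within distance $O(s/M)$ of the boundary of a stripe or a tile. This exceptional set has volume $O(1/M)$. Thus, uniformly in $Q$,
\begin{equation}\label{eq:corr}
\err(Q)=\frac{1-\corr(Q)}{2}+o(1),\qquad\text{where }\corr(Q)=\int_{[0,1]^d}f_Q\,g.
\end{equation}
The next two lemmas show that far points help only in their own tile, and that few near points do not help at all.

\begin{lemma}\label{lem:far}
The maximum of $\corr(Q)$ over the nonempty sets $Q\subseteq\Pf$ is $\rho+o(1)$.
\end{lemma}
\begin{proof}
At a cost of $O(1/M)$, we may replace $f_Q$ by the label of the largest extended key in $Q$. Let $\Omega$ be the set of words that occur in $Q$. Where a word $\omega$ with tile $j$ wins in $\Omega$, this label depends only on $\langle u_j,x\rangle$.

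Consider the convex part of another tile $j'$ on which $\omega$ wins. Let $e$ be a unit vector in the plane of the first two coordinates that is orthogonal to $u_j$. The label is constant along each chord in direction $e$. On the other hand, $|\langle u_{j'},e\rangle|\geq1/(2M^4)$. So $g$ alternates along the chord in equal intervals of length at most $2M^4s$, and its integral over the chord is at most $2M^4s$ in absolute value. There are at most $M^2$ pairs $(\omega,j')$. Together they contribute $O(M^6s)=o(1)$ to $\corr(Q)$.

The remaining queries lie over the tile of their winner, and they contribute at most $\val(\Omega)$. They contribute exactly $\val(\Omega)$ if $Q$ contains all points $(\omega,i)$ with $\omega\in\Omega$. Now apply Lemma~\ref{lem:nest}.
\end{proof}

\begin{lemma}\label{lem:near}
Every nonempty $Q\subseteq\Pn$ with $|Q|\leq Mk$ satisfies $|\corr(Q)|=O(1/M)$.
\end{lemma}
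\begin{proof}
Let $\xi$ be the periodic antiderivative of $(-1)^{\lfloor\cdot\rfloor}$ with mean zero, so that $|\xi|\leq1/2$. In the column over tile $j$, the function $g$ is the derivative, with respect to the first coordinate, of
\[ \Xi(x,y)=s\,\xi(\langle u_j,x\rangle/s). \]
Apply the divergence theorem to the intersection of each column with each Voronoi cell of $Q$. The boundaries of the columns contribute $O(Ms)$ in total. What remains is at most
\[ 2\sum_{W}\sum_j\Big|\int_{W_j}\Xi\,\Big|, \]
where $W$ ranges over the $(d-1)$-dimensional Voronoi walls of $Q$ in the cube, and $W_j$ is the part of $W$ in the interior of column $j$. Let $v_W=p-p'$ be the difference of the two points that define $W$. It is normal to $W$.

We first treat the walls with $|v_W|>Ms$. Along a line parallel to the $i$-th axis, the $i$-th coordinate of the nearest point of $Q$ is monotone and stays in $[0,1]$. Integrating its jumps over all such lines gives $\sum_W\area(W)\,(v_W)_i^2/|v_W|\leq1$. Summing over $i$ yields
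\[ \sum_W\area(W)\,|v_W|\leq d. \]
So these walls have total area at most $d/(Ms)$. Since $|\Xi|\leq s$, they contribute $O(1/M)$.

There are $O(|Q|M^{2d})$ walls with $|v_W|\leq Ms$. For each of them, $v=(M/s)v_W$ is a nonzero integer vector of length at most $M^2$. Regard $u_j$ as a vector of $\R^d$. A nonzero integer vector parallel to $u_j$ has a nonzero second coordinate, and hence length at least $M^4/j\geq M^3$. So the integer vectors $v$ and $M^4u_j$ are not parallel, and they span a parallelogram of area at least $1$. The projection of $u_j$ onto the hyperplane $v^\perp$ therefore has length at least $M^{-6}$.

Integrate over the convex set $W_j$ along chords in the direction of this projection. As $\xi$ is periodic with mean zero, each chord contributes $O(s^2M^6)$, and so does $W_j$. Summing over these walls and all columns, and using $|Q|\leq2M^2/s$, we get
\[ O\big(|Q|\,M^{2d+7}s^2\big)=O\big(M^{2d+9}s\big)=O(1/M). \qedhere \]
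\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
Given an instance $(G,\kappa)$ of Lemma~\ref{lem:gap}, build $P$ and $k$ as above. We have $n=M^{\Theta(1)}$, and so
\[ \log n=\Theta(L\log U)=\Theta\big(N^{1/(d-2)}\log N\big). \]
The coordinates have $O(L\log M)=O(\log^2n)$ bits, and the construction takes time $n^{O(1)}$.

By \eqref{eq:corr} and Lemma~\ref{lem:far}, $\opt_k\leq(1-\rho)/2+o(1)$. By \eqref{eq:corr} and Lemmas~\ref{lem:far} and~\ref{lem:near}, every $Q\subseteq P$ with $|Q|\leq Mk$ has $\err(Q)\geq(1-\rho)/2-o(1)$. The quantity $(1-\rho)/2$ is at most $(1-e^{-\kappa/N})/2$ if $\vc(G)\leq\kappa$. It is at least $(1-e^{-\kappa/N-\gamma})/2$ if $\vc(G)\geq\kappa+\gamma N$. These two bounds differ by at least $(1-e^{-\gamma})/(2e)$.

Choose a constant $\eps_0>0$ that is less than half of this gap, and small enough that $n^{\eps_0}\leq M$. Suppose that an algorithm returns a set $Q$ with $|Q|\leq n^{\eps_0}k$ and $\err(Q)\leq\opt_k+\eps_0$. We can compute $\err(Q)$ exactly in time $n^{O(1)}$ by overlaying the two Voronoi diagrams. For large $N$, its value tells the two cases apart. If the algorithm runs in time $2^{O((\log n)^{d-2-\delta})}$, then, since $d-2\geq2$, the whole procedure takes time $2^{O(N^{1-\delta'})}$ for some $\delta'>0$. This contradicts Lemma~\ref{lem:gap}.
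\end{proof}

\end{document}
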